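# Every Low-Rank Hypergraph Model Is a Thinned Assortative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank affinity tensors make hypergraph models tractable at high order, and negative community weights let them describe disassortative structure. We bound how much such weights can add. Every affinity tensor of rank $K$ on at most $K$ classes, whatever its signs, is obtained by thinning an assortative tensor whose total rate is at most $K^{O(\log K)}$ times larger. This factor does not depend on the hyperedge order. On average, negative weights are worth at most $5\log K$ nats per hyperedge, which is optimal up to the constant. Gaining a constant number of nats per member of a hyperedge therefore requires exponentially many communities. The proof gives a de Finetti reduction governed by rank. It also shows that the spectral and Frobenius norms of a non-negative rank-$K$ tensor agree within $K^{5/2}$ at every order.

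## I. Introduction

A block model for hyperedges of order $d$ on $C$ classes has an affinity tensor with $C^d$ entries. Strictly assortative models keep only its diagonal [2]. Hood, De Bacco and Schein [1] instead write it as a sum of $K$ rank-one terms, called communities. They show that non-negative community weights limit how disassortative the model can be, and they admit negative weights to reach a broader spectrum of structure.

How much of that spectrum does a small signed model reach? With enough terms it reaches all of it, since every finite exchangeable law is a signed mixture of i.i.d. laws [3,4]. For exact representation, signed mixtures can also be exponentially smaller than positive ones [5]. One might therefore hope that a few signed communities gain more and more over assortative models as the order grows.

We prove that they do not. The difficulty is cancellation. The weights can be arbitrarily large compared with their sum, so replacing them by absolute values gives no bound. Our argument uses only the ranks of the flattenings of the tensor.

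The closest earlier results are finite de Finetti theorems [6–9] and de Finetti reductions [10]. The former approximate short marginals of an exchangeable law by mixtures of i.i.d. laws. The latter dominate the whole law by such a mixture, with factor $(d+1)^{C-1}$; the factor $d^d/d!$ is also classical. Both grow with the order. Decompositions into near-product measures [11–13] are related too. Austin's [11] is controlled by the dual total correlation, which can be of order $d$ already at rank two. To our knowledge, no domination bound independent of the order was known for general rank.

The main idea is to cut hyperedges in two and rematch the halves. At rank $K$, this can be done so that the new halves share at most $\log K$ nats of information, while the log-likelihood drops by at most $\log K$. Repeating the step brings any data distribution close to an assortative one. An assortative description of the final distribution can then be carried back to the original data at an additive cost per step.

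## II. Results

### A. What negative weights can add: two case studies

In the model of [1], the hyperedge $\{i_1,\dots,i_d\}$ has Poisson rate

$$
\mu_{i_1\dots i_d}=\sum_{c_1,\dots,c_d}\Lambda^{(d)}_{c_1\dots c_d}\prod_{r=1}^d\theta_{i_rc_r},\qquad \Lambda^{(d)}=\sum_{k=1}^K\gamma_k^{(d)}\,w_k^{\otimes d}. \tag{1}
$$

Here $2\le d\le D$ and $C\le K$. The $w_k$ and the columns of the $N\times C$ matrix $\Theta$ are probability vectors. An affinity tensor is *semi-assortative* if it has such a representation with all $\gamma_k^{(d)}\ge0$.

After normalization, a symmetric non-negative tensor is an exchangeable law on $[C]^d$. The semi-assortative tensors become the set $\mathcal Q$ of mixtures of i.i.d. laws. We measure the disassortativity of a law $\rho$, in nats, by

$$
\Delta(\rho)=\min_{Q\in\mathcal Q}\mathrm{KL}(\rho\,\|\,Q).
$$

**Thinning.** A non-negative array $\mu$ is a *$B$-thinning* of $\tilde\mu$ if $\mu\le\tilde\mu$ entrywise and $\|\tilde\mu\|_1\le B\|\mu\|_1$. A Poisson hypergraph with rates $\mu$ is then obtained by deleting hyperedges from one with rates $\tilde\mu$. If $\tilde\mu$ is rescaled to the total rate of $\mu$, its log-likelihood on *every* dataset is at least that of $\mu$ minus $\log B$ per hyperedge.

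Our first case is the particular signed scheme of [1], which removes the diagonal of each mixed community.

**Proposition 1.** *Every affinity tensor of that scheme is an $e$-thinning of a semi-assortative tensor with the same number of communities.*

This scheme thus gains at most one nat. Our second case shows that other sign patterns gain more. On the classes $\{0,1,\dots,r\}$, take $t>0$ and

$$
\Lambda_t=\sum_{U\subseteq\{1,\dots,r\}}(-1)^{r-|U|}\,(e_0+t\,\mathbf 1_U)^{\otimes d}. \tag{2}
$$

This tensor has $K=2^r$ communities. It describes teams that must contain each of $r$ specialties.

**Proposition 2.** *For every $d>r$, the tensor $\Lambda_t$ is non-negative and $\liminf_{t\to0}\Delta(\Lambda_t/\|\Lambda_t\|_1)\ge\log K$.*

### B. Low-rank affinity tensors are thinned semi-assortative tensors

A tensor has *cut rank at most $R$* if every split of its modes into two sets gives a matrix of rank at most $R$. Every signed sum of $K$ rank-one tensors has cut rank at most $K$, as does every limit of such sums.

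**Theorem 1 (Thinning).** *Let $\Lambda$ be a symmetric non-negative tensor on $[C]^d$ with cut rank at most $K$, where $K,d\ge2$. Then $\Lambda$ is a $B$-thinning of a semi-assortative tensor on the same classes, with*

$$
B=K^{13}\left(1+\frac{\min\{d,\,3C\}}{\log K}\right)^{9\log K}.
$$

*In particular, $B=K^{O(\log K)}$ at every order when $C\le K$, and $B=K^{O(\log d)}$ for any number of classes.*

Since $\Theta\ge0$, the entrywise domination passes to the rates (1) with the same node memberships.

**Strong disassortativity needs exponential rank.** Suppose that, on some distribution of class patterns, a rank-$K$ tensor beats every semi-assortative tensor by $\varepsilon d$ nats. Theorem 1 shows that $x=(\log K)/d$ satisfies $x\,(13+9\log(1+1/x))\ge\varepsilon$. Hence $K\ge e^{c(\varepsilon)d}$ for some $c(\varepsilon)>0$. Likewise, a gain of $\varepsilon C$ nats requires $K$ exponential in $C$.

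**The average gain.** On average we obtain the exact order of growth, from a de Finetti theorem for the full sequence.

**Theorem 2.** *If $(X_1,\dots,X_d)$ has an exchangeable law $\rho$ on a finite alphabet, then*

$$
\Delta(\rho)\le5\,I\big(X_1,\dots,X_{\lfloor d/2\rfloor}\,;\,X_{\lfloor d/2\rfloor+1},\dots,X_d\big).
$$

*If $\rho$ has cut rank at most $K$, then $\Delta(\rho)\le5\log K$.*

Proposition 2 matches this up to the constant at every order $d>\log_2K$.

### C. Observed hypergraphs and the number of communities

Theorem 1 concerns the latent tensor and does not count the assortative communities. We now address both points. Consider non-negative rates on sets of distinct nodes,

$$
\mu_S=\sum_{k=1}^K\gamma_k^{(|S|)}\prod_{i\in S}m_{ik},\qquad S\subseteq[N],\quad 2\le|S|\le D, \tag{3}
$$

with arbitrary real $\gamma_k^{(d)}$ and $m_{ik}$. Model (1) is the case $m_k=\Theta w_k$. We call (3) *assortative* if all its parameters are non-negative. This is the model of [2]. Put $R=K(D+1)$.

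**Theorem 3 (Few communities).** *For every $\varepsilon\in(0,1)$ there is an assortative model $\tilde\mu$ with at most $4R^5/\varepsilon^6$ communities, each of total rate at most $8(R/\varepsilon)^5\|\mu\|_1$, such that $\mu_S\le\tilde\mu_S$ outside a set of hyperedges of total rate at most $\varepsilon\|\mu\|_1$. The same holds for the tensors of Theorem 1, with $R=K$ and a semi-assortative dominating tensor.*

The exceptional set can be removed if we allow a tail of small communities.

**Theorem 4.** *There is an assortative model $\tilde\mu\ge\mu$ whose $j$-th community has total rate at most $B'j^{-3/2}\|\mu\|_1$, where*

$$
\log B'=O\big(\log(KD)\,\log(2D\log N)\big).
$$

The decay excludes the trivial solution that gives each hyperedge its own community.

### D. Connection to tensor approximation

Let $\|T\|_\sigma$ be the largest inner product of $T$ with a rank-one tensor of unit Frobenius norm. For order $n$ and cut rank $R$, the standard estimate is $\|T\|_\sigma\ge R^{-(n-1)/2}\|T\|_F$ [16]. A bound independent of the order is known for real tensors of rank two [17].

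**Theorem 5.** *Let $T$ be a real tensor of order $n$ and cut rank at most $R$, where $R\ge2$.*

1. *If $T\ge0$, then $\|T\|_\sigma\ge R^{-5/2}\|T\|_F$.*
2. *For every tensor $M\ge0$ of the same shape, $\langle M,T\rangle\le R^{13+12\log(n+1)}\|M\|_\sigma\|T\|_F$.*

By part 2, a rank-$K$ fit to an adjacency tensor removes at most $K^{O(\log d)}$ times as much squared error as the best rank-one fit. Non-negativity is necessary in part 1. The determinant has cut rank at most $2^n$, spectral norm $1$ and Frobenius norm $\sqrt{n!}$.

## III. Conclusions

Negative weights enlarge the family of low-rank hypergraph models by an amount that the rank controls. At rank $K$ and any order above $\log_2K$, the largest average gain over semi-assortative structure is $\Theta(\log K)$ nats. For strongly disassortative data, the combinatorial cost of the affinity tensor reappears in the number of communities. A compact model of such data must have large cut rank.

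These results concern likelihood. They do not say that assortative descriptions are as interpretable, and their constants are too large to rank fitted models on small datasets.

Two questions remain open. We do not know whether the factor $K^{O(\log K)}$ in Theorem 1 can be made polynomial in $K$, which Proposition 2 shows would be optimal. We also do not know whether the tail of communities in Theorem 4 can be dropped entirely.

## IV. Methods

### A. Information measures

Let $X=(X_1,\dots,X_n)$ have law $\rho$ on a finite product space $\Omega$. A *cut* is a set $A\subseteq[n]$ with complement $\bar A$.

**Cut information.** Write $I_A(\rho)=I(X_A;X_{\bar A})$. Let $J(\rho)$ be its average over all $2^n$ sets $A$.

**Assortative cost.** Define

$$
\mathrm{cost}(\rho)=\inf_V\Big\{\sum_{i=1}^nH(X_i\mid V)+2I(X;V)\Big\},\qquad \mathrm{gap}(\rho)=\mathrm{cost}(\rho)-H(\rho).
$$

The infimum is over finitely valued $V$ jointly distributed with $X$. One may read $V$ as a community label whose information is charged twice. The gap is a relaxation of Wyner's common information [18].

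**Square roots of product laws.** Let $\mathcal S$ be the convex hull of the functions $\sqrt q$, where $q$ is a product law on $\Omega$. Both $\mathcal S$ and $\mathcal Q$ are compact.

### B. Standard tools

We use the minimax theorem for bilinear functions on compact convex sets, and the following facts.

**(T1)** If $U,U'$ are independent given $X$, then $I(X;U,U')\le I(X;U)+I(X;U')$.

**(T2)** If $V$ has law $p$ and $f_v\ge0$, then
$$\mathbb E\log\sum_vp(v)f_v(X)\ge\mathbb E\log f_V(X)-I(X;V).$$
This is Jensen's inequality for the law of $V$ given $X$.

**(T3)** A matrix with positive entries can be rescaled by positive row and column factors to have any prescribed positive probability vectors as its marginals [19].

**(T4)** A non-negative $n\times n$ matrix $F$ satisfies [20]
$$\frac{\operatorname{perm}F}{n!}\le\prod_j\Big(\frac1n\sum_iF_{ij}^2\Big)^{1/2}.$$

**(T5)** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [21, Theorem 4].

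Two devices below come from earlier work. Lemmas A.1 and A.3 use conditionally independent copies, as in [14]. Rematching is a weighted version of recombination in population genetics [15].

## Supplementary Note: Theoretical properties

### A. Summary of supporting results

The first lemma determines the gap up to a universal constant.

**Lemma A.1.** *Every law $\rho$ satisfies $J(\rho)\le\mathrm{gap}(\rho)\le5J(\rho)$.*

Now let $T\neq0$ be a real tensor on $\Omega$ with cut rank at most $R$, where $R\ge2$. Put

$$
P=|T|/\|T\|_1,\qquad\kappa=\log R.
$$

Call a law *admissible* if its support lies in that of $P$.

**Lemma A.2 (Rematching).** *For every admissible $\rho$ and every cut $A$, there is an admissible $\rho'$ with the same marginals on $A$ and on $\bar A$ such that*

$$
I_A(\rho')\le\kappa,\qquad \mathbb E_\rho\log P\le\mathbb E_{\rho'}\log P+\kappa-I_A(\rho'). \tag{S1}
$$

*Consequently,*

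$$
0\le\mathrm{KL}(\rho'\|P)\le\mathrm{KL}(\rho\|P)-I_A(\rho)+\kappa. \tag{S2}
$$

**Lemma A.3 (Carrying labels back).** *If $\rho$ and $\rho'$ have the same marginals on $A$ and on $\bar A$, then $\mathrm{cost}(\rho)\le\mathrm{cost}(\rho')+2I_A(\rho')$.*

The advantage of $P$ over assortative descriptions of an admissible law $\rho$ is

$$
\Phi(\rho)=\mathrm{cost}(\rho)+\mathbb E_\rho\log P=\mathrm{gap}(\rho)-\mathrm{KL}(\rho\|P).
$$

By (S1) and Lemma A.3, each rematching satisfies

$$
\Phi(\rho)\le\Phi(\rho')+2\kappa. \tag{S3}
$$

The next lemma is the central estimate. Set $L(k)=\kappa\,\big(11+9\log(1+k/\kappa)\big)$.

**Lemma A.4.** *Every admissible $\rho$ satisfies $\Phi(\rho)\le L(\mathrm{KL}(\rho\|P))$ and $\Phi(\rho)\le L(\mathrm{gap}(\rho))$.*

The last two lemmas construct mixtures.

**Lemma A.5.** *For every $\rho$ there are $s\in\mathcal S$ and a product law $q$ such that*

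$$
\mathbb E_\rho\log s^2\ge-\mathrm{cost}(\rho),\qquad\sum_x\sqrt{q(x)\rho(x)}\ge e^{-\mathrm{gap}(\rho)/2}.
$$

*If $\rho$ is exchangeable, then $q$ can be taken i.i.d., and some $Q\in\mathcal Q$ satisfies $\mathbb E_\rho\log Q\ge-\mathrm{cost}(\rho)$.*

**Lemma A.6.** *Let $\rho$ be exchangeable on $[C]^d$, with $d\ge2$, and let $|A|=\lceil d/2\rceil$. Then some $Q\in\mathcal Q$ satisfies*

$$
-\mathbb E_\rho\log Q\le H(X_A)+H(X_{\bar A})+3C.
$$

### B. Proofs

**Proof of Lemma A.1.** For any $V$ and any cut,

$$
I_A(\rho)\le I(X;V)+I(X_A;X_{\bar A}\mid V)\le I(X;V)+\sum_iH(X_i\mid V)-H(X\mid V).
$$

Since $H(X\mid V)=H(X)-I(X;V)$, this gives the lower bound.

For the upper bound, fix $A$. Given $X$, draw $U$ from the conditional law of $X_{\bar A}$ given $X_A$. Independently, draw $U'$ from the conditional law of $X_A$ given $X_{\bar A}$. Put $V=(U,U')$. Both $(X_A,U)$ and $(U',X_{\bar A})$ have law $\rho$. Thus (T1) gives $I(X;V)\le2I_A(\rho)$, and

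$$
\mathrm{cost}(\rho)\le\sum_{i\in A}H(X_i\mid X_{\bar A})+\sum_{i\in\bar A}H(X_i\mid X_A)+4I_A(\rho).
$$

Average over $A$. For each $i$, the side not containing $i$ is a uniform subset of $[n]\setminus\{i\}$. The side containing $i$, with $i$ removed, has the same distribution. Hence the two sums together have the same average as

$$
\sum_{i\in A}H(X_i\mid X_{A\setminus i})+\sum_{i\in\bar A}H(X_i\mid X_{\bar A\setminus i}).
$$

By the chain rule this is at most $H(X_A)+H(X_{\bar A})=H(\rho)+I_A(\rho)$. Therefore $\mathrm{cost}(\rho)\le H(\rho)+5J(\rho)$. ∎

**Proof of Lemma A.2.** Let $a$ and $b$ be the two marginals of $\rho$. Let $F$ be the flattening of $T/\|T\|_1$, restricted to their supports.

Suppose first that $F$ has no zero entries. By (T3) there are positive $\alpha,\beta$ such that, with $g(u,v)=\alpha(u)F(u,v)\beta(v)$, the array

$$
\rho'(u,v)=|g(u,v)|\,a(u)\,b(v)
$$

has marginals $a$ and $b$.

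Let $\pi$ be any coupling of $a$ and $b$. The matrix $\pi(u,v)/\sqrt{a(u)b(v)}$ has operator norm at most $1$, because Cauchy–Schwarz gives

$$
\sum_{u,v}\pi(u,v)\frac{|y_u|}{\sqrt{a(u)}}\frac{|z_v|}{\sqrt{b(v)}}\le\|y\|_2\|z\|_2.
$$

The bound persists under arbitrary changes of the signs of the entries. It therefore applies to both

$$
G(u,v)=g(u,v)\sqrt{a(u)b(v)},\qquad \Pi(u,v)=\frac{\pi(u,v)\operatorname{sgn}g(u,v)}{\sqrt{a(u)b(v)}}.
$$

The matrix $G$ has rank at most $R$, so its nuclear norm is at most $R$. Hence $\mathbb E_\pi|g|=\langle G,\Pi\rangle\le R$, and Jensen's inequality gives $\mathbb E_\pi\log|g|\le\kappa$.

Taking $\pi=\rho'$ gives $I_A(\rho')\le\kappa$. Next, $\log|g|-\log|F|$ is a function of $u$ plus a function of $v$, so it has the same mean under $\rho$ and $\rho'$. Taking $\pi=\rho$ gives

$$
\mathbb E_\rho\log|F|-\mathbb E_{\rho'}\log|F|=\mathbb E_\rho\log|g|-I_A(\rho')\le\kappa-I_A(\rho').
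$$

If $F$ has zeros, perturb a rank factorization to obtain matrices $F_j\to F$ of rank at most $R$ without zeros. Pass to a subsequence along which the resulting laws $\rho'_j$ converge to some $\rho'$. The numbers $\mathbb E_\rho\log|F_j|$ converge to a finite limit, and $\limsup_j\mathbb E_{\rho_j'}\log|F_j|\le\mathbb E_{\rho'}\log|F|$. Thus (S1) holds in the limit. Its right side must be finite, so $\rho'$ is admissible.

Finally, $H(\rho')-H(\rho)=I_A(\rho)-I_A(\rho')$. Together with (S1), this gives (S2). ∎

**Proof of Lemma A.3.** Let $V'$ be a label for $X'\sim\rho'$. Given $X\sim\rho$, draw $U$ from the conditional law of $V'$ given $X'_A=X_A$. Independently, draw $U'$ from its conditional law given $X'_{\bar A}=X_{\bar A}$. Put $V=(U,U')$.

The pair $(X_A,U)$ has the law of $(X'_A,V')$, and likewise on the other side. Thus $H(X_i\mid V)\le H(X_i'\mid V')$ for all $i$. By (T1),

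$$
I(X;V)\le I(X'_A;V')+I(X'_{\bar A};V')=I(X';V')+I_A(\rho')-I(X'_A;X'_{\bar A}\mid V').
$$

Drop the last term and take the infimum over $V'$. ∎

**Proof of Lemma A.4.** Put $\rho_0=\rho$. Obtain $\rho_{j+1}$ by rematching $\rho_j$ across a cut that maximizes $I_A(\rho_j)$. Write $k_j=\mathrm{KL}(\rho_j\|P)$ and

$$
t=\left\lceil\frac{\log(1+k_0/\kappa)}{\log(5/4)}\right\rceil.
$$

We claim that $\Phi(\rho_j)\le9\kappa$ for some $j\le t$.

We may assume that $\Phi(\rho_j)>5\kappa$ for all $j<t$. For such $j$, Lemma A.1 shows that the chosen cut satisfies

$$
I_A(\rho_j)\ge\mathrm{gap}(\rho_j)/5>k_j/5+\kappa.
$$

By (S2), $k_{j+1}\le\frac45k_j$. Hence $k_t\le\kappa$. Inequality (S2) also gives $J(\rho_t)\le k_t+\kappa$. Therefore

$$
\Phi(\rho_t)\le5(k_t+\kappa)-k_t\le9\kappa,
$$

which proves the claim.

By (S3), $\Phi(\rho)\le(9+2t)\kappa$. Since $2/\log(5/4)<9$, this is at most $L(k_0)$. For the second bound, either $\Phi(\rho)\le0$, or $k_0<\mathrm{gap}(\rho)$ and we use that $L$ is increasing. ∎

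**Proof of Lemma A.5.** Given a label $V$ with law $p$, let $q_v$ be the product of the laws of the $X_i$ given $V=v$. Put $s=\sum_vp(v)\sqrt{q_v}$. By (T2),

$$
\mathbb E_\rho\log s^2\ge-\sum_iH(X_i\mid V)-2I(X;V).
$$

Compactness of $\mathcal S$ and upper semicontinuity give the first assertion. Jensen's inequality then yields

$$
\sum_xs(x)\sqrt{\rho(x)}=\mathbb E_\rho\frac{s}{\sqrt\rho}\ge e^{-\mathrm{gap}(\rho)/2}.
$$

Some term $\sqrt q$ in the convex combination $s$ satisfies the same inequality.

Suppose that $\rho$ is exchangeable. By concavity, averaging $s$ over permutations of the coordinates does not decrease $\mathbb E_\rho\log s$. For $q=q_1\otimes\dots\otimes q_n$, put $\bar q=\frac1n\sum_iq_i$. Applying (T4) to $F_{ij}=\sqrt{q_i(x_j)}$ shows that the permutation average of $\sqrt q$ is at most $\sqrt{\bar q^{\otimes n}}$ pointwise.

We may therefore take $s=\sum_vp(v)\sqrt{\bar q_v^{\otimes n}}$, which gives an i.i.d. choice of $q$. Moreover, $s^2\le Q:=\sum_vp(v)\bar q_v^{\otimes n}$. ∎

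**Proof of Lemma A.6.** Let $a=|A|$, and let $\tau$ be the empirical distribution of $X$. Given $\tau$, the sequence $X$ is a uniformly random ordering of a fixed multiset. Draw $Y$ from the law of $X_A$ given $\tau$, conditionally independently of $X$. Let $Y_c$ count the occurrences of class $c$ in $Y$, and put

$$
m_Y(c)=\frac{Y_c+1}{a+C},\qquad Q=\mathbb E\,m_Y^{\otimes d}.
$$

Since $I(X;Y)=I(\tau;X_A)$, (T2) gives

$$
-\mathbb E_\rho\log Q\le d\,\mathbb EH(\tau)+d\,\mathbb E\,\mathrm{KL}(\tau\|m_Y)+I(\tau;X_A). \tag{S4}
$$

Here $H(\tau)$ is the entropy of the probability vector $\tau$.

Condition on $\tau$. By (T5) and the standard binomial bound, $\mathbb E(Y_c+1)^{-1}\le((a+1)\tau_c)^{-1}$ whenever $\tau_c>0$. By Jensen's inequality,

$$
\mathbb E\,\mathrm{KL}(\tau\|m_Y)\le\log\sum_c\tau_c^2\,\mathbb E\frac1{m_Y(c)}\le\log\frac{a+C}{a+1}\le\frac{2C}d.
$$

Next we follow Stam's estimate [7]. Let $\tau^{(j)}$ be the empirical distribution of the entries remaining after $j$ draws. It has mean $\tau$. Bounding KL by $\chi^2$ and using the hypergeometric variance gives

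$$
H(\tau)-\mathbb EH(\tau^{(j)})=\mathbb E\,\mathrm{KL}(\tau^{(j)}\|\tau)\le\frac{(C-1)j}{(d-j)(d-1)}.
$$

This vanishes for $j=0$ and is at most $C/(d-1)$ for $1\le j<a$. As $a-1\le(d-1)/2$, the sum over $j<a$ is at most $C/2$. Applying the chain rule to each half and averaging over $\tau$,

$$
H(X_A\mid\tau)+H(X_{\bar A}\mid\tau)\ge d\,\mathbb EH(\tau)-C.
$$

Insert both estimates into (S4). The lemma follows from $H(X_A\mid\tau)+I(\tau;X_A)=H(X_A)$ and $H(X_{\bar A}\mid\tau)\le H(X_{\bar A})$. ∎

**Proof of Theorem 1.** We may assume $\Lambda\ne0$. Take $T=\Lambda$ and $R=K$. We claim that for each admissible exchangeable $\rho$ there is $Q\in\mathcal Q$ with

$$
\mathbb E_\rho\log(P/Q)\le2\kappa+L(\min\{d,3C\})=\log B. \tag{S5}
$$

Lemma A.5 always supplies a $Q$ for which the left side is at most $\Phi(\rho)$.

*The bound in terms of $d$.* If $\mathrm{KL}(\rho\|P)\le d$, apply Lemma A.4. Otherwise take $Q=\mathbb E\,\tau^{\otimes d}$, with $\tau$ as above. Sampling $d$ positions with replacement produces a uniform permutation with probability $d!/d^d\ge e^{-d}$. Hence $Q\ge e^{-d}\rho$, and the left side of (S5) is at most $d-\mathrm{KL}(\rho\|P)<0$.

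*The bound in terms of $C$.* Rematch $\rho$ across a cut with $|A|=\lceil d/2\rceil$, and put $k'=\mathrm{KL}(\rho'\|P)$. If $k'\le3C$, then (S3) and Lemma A.4 give $\Phi(\rho)\le2\kappa+L(3C)$. Otherwise, rewrite (S1) as

$$
\mathbb E_\rho\log P\le\kappa-k'-H(X_A)-H(X_{\bar A}).
$$

The law $Q$ of Lemma A.6 then makes the left side of (S5) at most $\kappa-k'+3C<\kappa$. This proves the claim.

By Jensen's inequality, (S5) implies $\mathbb E_\rho[Q/P]\ge1/B$. Since $Q/P$ is symmetric, this expectation is unchanged when a law is symmetrized. So every admissible $\rho$ admits such a $Q$. The minimax theorem gives a single $Q\in\mathcal Q$ that works for all admissible $\rho$. Point masses give $P\le BQ$, and $B\|\Lambda\|_1Q$ is the required tensor. ∎

**Proof of Theorem 2.** Lemmas A.5 and A.1 give $\Delta(\rho)\le\mathrm{gap}(\rho)\le5J(\rho)$. By exchangeability, $h(j)=H(X_1,\dots,X_j)$ is concave. Hence $I_A(\rho)=h(|A|)+h(d-|A|)-h(d)$ is largest at a balanced cut. If $\rho$ has cut rank at most $K$, then (S2) with $P=\rho$ gives $I_A(\rho)\le\log K$. When $K=1$, the law is itself i.i.d. ∎

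**Reduction for Theorems 3 and 4.** Regard $\mu\neq0$ as a tensor on $\{0,1\}^N$, with $\gamma_k^{(d)}=0$ outside $2\le d\le D$. For $S\subseteq A$ and $S'\subseteq\bar A$,

$$
\mu_{S\cup S'}=\sum_{k=1}^K\sum_{a=0}^D\Big[\mathbf 1_{\{|S|=a\}}\prod_{i\in S}m_{ik}\Big]\Big[\gamma_k^{(a+|S'|)}\prod_{i\in S'}m_{ik}\Big].
$$

So its cut rank is at most $R=K(D+1)$. Put $P=\mu/\|\mu\|_1$.

Let $q$ be a product law on $\{0,1\}^N$. Multiply its inclusion probabilities by $1-1/(2N)$ to obtain numbers $p_i<1$ and a product law $q'\ge q/2$. Then

$$
q'(S)=\prod_{i=1}^N(1-p_i)\prod_{i\in S}\frac{p_i}{1-p_i}.
$$

Thus $q$ is dominated by one assortative community of total rate at most $2$.

**Proof of Theorem 3.** Put $\beta=(\varepsilon/R)^{5/2}$. Let $Z$ be any set with $P(Z)>\varepsilon$, and let $\rho$ be $P$ conditioned on $Z$. By (S2) and Lemma A.1, $\mathrm{gap}(\rho)\le5\log(R/\varepsilon)$. Lemma A.5 gives a product law $q$ with $\sum\sqrt{q\rho}\ge\beta$.

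Let $Z'=\{x\in Z:q(x)\ge\beta^2\rho(x)/4\}$. Points outside $Z'$ contribute at most $\beta/2$ to this sum. Cauchy–Schwarz therefore gives $\rho(Z')\ge\beta^2/4$. Consequently,

$$
P(Z')\ge\varepsilon\beta^2/4,\qquad P\le4\beta^{-2}q\quad\text{on }Z'.
$$

Start with $Z=\Omega$ and remove $Z'$ repeatedly until $P(Z)\le\varepsilon$. This takes at most $4/(\varepsilon\beta^2)=4R^5/\varepsilon^6$ steps. Give each selected $q$ the weight $4\beta^{-2}\|\mu\|_1$ and apply the reduction.

For a symmetric affinity tensor, Lemma A.5 lets us choose every $q$ i.i.d. The sets $Z'$ and $Z$ then remain symmetric, and the same argument applies with $R=K$. ∎

**Proof of Theorem 4.** Put $\ell=1+D\log N$. The product law with inclusion probabilities $1/(N+1)$ gives mass at least $e^{-\ell}$ to every set of size at most $D$. Hence there are at most $e^\ell$ such sets, and every admissible $\rho$ satisfies $\mathrm{gap}(\rho)\le\sum_iH(X_i)\le\ell$.

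By Lemmas A.4 and A.5 and Jensen's inequality, each admissible $\rho$ admits $s\in\mathcal S$ with $\mathbb E_\rho[s/\sqrt P]\ge e^{-L(\ell)/2}$. The minimax theorem gives a single $s\in\mathcal S$ with

$$
P\le e^{L(\ell)}s^2. \tag{S6}
$$

Write $s=\mathbb E\sqrt q$ for a random product law $q$ taking finitely many values.

Fix $S$ in the support of $P$, and let $Y=\sqrt{q(S)}$. Choose $y$ to maximize $y\,\mathbb P(Y\ge y)^{3/4}$. Call the maximum $y_*$, and put $\delta=\mathbb P(Y\ge y)$. Then

$$
s(S)=\mathbb EY\le\int_0^\infty\min\{1,(y_*/z)^{4/3}\}\,dz=4y\,\delta^{3/4}.
$$

Draw independent copies $q_1,q_2,\dots$ of $q$. Except with probability at most $e^{-\ell-1}$, some index $j\le(\ell+2)/\delta$ has $q_j(S)\ge y^2$. By a union bound, one realization has this property for every $S$. For the corresponding index,

$$
P(S)\le16e^{L(\ell)}\delta^{3/2}y^2\le16e^{L(\ell)}(\ell+2)^{3/2}j^{-3/2}q_j(S).
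$$

Only finitely many indices are used. The reduction proves the theorem with $B'=32(\ell+2)^{3/2}e^{L(\ell)}$. ∎

**Proof of Theorem 5.** Normalize $\|T\|_F=1$, and let $P=T^2$ entrywise.

For part 1, let $F$ be a flattening of $T$, and let $a,b$ be the corresponding marginals of $P$. Let $\lambda_u$ be the diagonal entries of the orthogonal projection onto the column space of $F$. Then $\sum_u\lambda_u\le R$ and $F(u,v)^2\le\lambda_ub(v)$. Hence

$$
I_A(P)\le\mathbb E_P\log\frac{\lambda_u}{a(u)}\le\log R.
$$

Lemmas A.1 and A.5 give a product law $q$ with $\langle\sqrt q,T\rangle\ge R^{-5/2}$. The tensor $\sqrt q$ has rank one and unit Frobenius norm.

For part 2, the tensor $P$ has cut rank at most $R^2$, so the lemmas apply to it with $\kappa=2\log R$. Label the modes by distinct binary strings of length $h=\lceil\log_2n\rceil$. Starting from any admissible $\rho$, rematch successively across the cuts defined by digits $1,\dots,h$.

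We claim that after step $j$, every non-empty set $U$ of modes agreeing on all digits beyond $j$ satisfies

$$
\sum_{i\in U}H(X_i)-H(X_U)\le(|U|-1)\kappa.
$$

For $j=0$ the set is a singleton. At step $j$, digit $j$ splits $U$ into at most two sets covered by the previous step. Their marginals are unchanged, and their mutual information is at most $\kappa$ by (S1). This proves the claim.

Taking $V$ constant, the final law has gap at most $n\kappa$. By (S3) and Lemma A.4,

$$
\Phi(\rho)\le2h\kappa+L(n\kappa)\le\kappa\,(13+12\log(n+1)).
$$

The argument for (S6) now gives $s\in\mathcal S$ with $|T|\le R^{13+12\log(n+1)}s$. Since $M\ge0$ and $\langle M,s\rangle\le\|M\|_\sigma$, the result follows. ∎

**Proof of Proposition 1.** Pure communities need no change. Consider $w^{\otimes d}$ with its diagonal removed, and let $z>0$ be its remaining mass.

If $\max_cw_c\le1-1/d$, then $\sum_cw_c^d\le(1-1/d)^{d-1}\le1/2$. So $z\ge1/2$, and $w^{\otimes d}$ itself dominates with mass at most $2z$.

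Otherwise write $w=(1-\delta)e_c+\delta u$, where $0<\delta<1/d$ and $u$ is a probability vector with $u_c=0$. Put $w'=(1-1/d)e_c+u/d$. On a supported tuple with $j\ge1$ entries different from $c$, the ratio $w^{\otimes d}/w'^{\otimes d}$ is

$$
(\delta d)^j\Big(\frac{1-\delta}{1-1/d}\Big)^{d-j}.
$$

This is largest at $j=1$, where it is at most $e\,d\delta(1-\delta)^{d-1}\le ez$. Thus $ez\,w'^{\otimes d}$ dominates. Summing over communities completes the proof. ∎

**Proof of Proposition 2.** By inclusion–exclusion, an entry of (2) is zero unless all classes $1,\dots,r$ occur. In that case it equals $t^j$, where $j$ counts the entries different from $0$. As $t\to0$, the normalized tensor $P_t$ concentrates on the event $E$ that each of these $r$ classes occurs exactly once.

An i.i.d. law gives $E$ the largest probability when it uses the empirical frequencies of $E$. So every $Q\in\mathcal Q$ satisfies

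$$
Q(E)\le\frac{d!}{(d-r)!}\frac{(d-r)^{d-r}}{d^d}=\prod_{j=d-r+1}^d\Big(1-\frac1j\Big)^{j-1}\le2^{-r}.
$$

By data processing, $\Delta(P_t)\ge P_t(E)\,r\log2-h_2(P_t(E))$, where $h_2$ is the binary entropy. The right side tends to $\log K$. ∎
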